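\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\vx}{\underline x}\newcommand{\vy}{\underline y}\newcommand{\vz}{\underline z}
\newcommand{\vs}{\underline s}\newcommand{\vg}{\underline g}\newcommand{\vu}{\underline u}
\newcommand{\vw}{\underline w}\newcommand{\vo}{\underline o}
\newcommand{\bfx}{\mathbf x}\newcommand{\bfz}{\mathbf z}\newcommand{\bfm}{\mathbf m}
\newcommand{\bfj}{\mathbf j}\newcommand{\bfu}{\mathbf u}
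\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{List Decoding for Oblivious Arbitrarily Varying MACs with a Relay: The Cost of Forwarding a List at Relay-Decodable Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many bits a relay must forward when it hears $K$ users through an oblivious arbitrarily varying multiple access channel (AVMAC) and there are no secret keys. The users also reach the receiver through a second, orthogonal AVMAC. We use deterministic codes and average error, and consider positive rates strictly inside the region that the relay could decode with keys.

For finite alphabets without cost constraints, we find the smallest list size at the receiver and, from that size on, the exact relay rate. The rate is given by an entropy maximization on the list configurations ($K$-partite hypergraphs) that the jammer can symmetrize. For two users the maximization has a closed form, in terms of the numbers of vertices and components and the matching number of a bipartite graph. We also show that every finite nonempty family of configurations closed under taking subconfigurations arises from some channel. For three users we deduce that it is undecidable whether a given relay rate suffices, even for deterministic channels and unique decoding, although with keys the answer is a single-letter cut-set formula.

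For power-constrained Gaussian links and any number of users, the relay rate is given by an explicit knapsack formula. This holds when the list size is at least an explicit constant and the jamming power at the relay is not a nonnegative integer combination of the users' powers.
\end{abstract}

\section{Introduction}
An \emph{oblivious arbitrarily varying channel} (AVC) \cite{BBT60} is controlled by a jammer who knows the code but not the message. As in \cite{Zha20}, we call him James. Besides adding noise, he can impersonate the sender. If he can do so perfectly, the channel is \emph{symmetrizable}, and unique decoding is impossible without a secret key.

\emph{List decoding} is the classical substitute for a key. On a single unconstrained AVC, a list of bounded size restores the whole keyed capacity \cite{BNP95,Hug97}. The same holds for two users \cite{Nit13,Cai16}. There a list of message pairs has a shape as well as a size: it is a bipartite graph whose vertices are messages. Cai \cite{Cai16} used these \emph{list configurations} to find the smallest list size, and Zhang \cite{Zha20} studied them under constraints. In the resulting capacity theorems, a symmetrizable configuration matters only through its number of edges.

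Lists are often intermediate objects, to be disambiguated later with extra information. In an uplink, the node that hears the users is typically a base station with a limited connection to the final receiver, and it is the receiver who has the extra information. We ask whether lists can still replace keys in this setting, and at what price.

We answer this for one relay and one direct link, at rates that the relay could decode if keys were available. The price is in general a positive number of bits per channel use, and it depends on the shape of the list. The relay does not know which edge of its configuration is real, or what James did to the direct link. It must send one message that completes the receiver's knowledge in every case, and it can gain by coding across real and forged messages. With two users, the best such code is governed by spanning forests and vertex covers. With three users, the configurations can encode arbitrary matroids. For Gaussian links only complete configurations matter, and there is an explicit formula for any number of users.

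\section{Problem formulation}\label{sec:model}
There are $K\ge1$ users with independent uniform messages $\bfm_k\in[M_k]$. A \emph{relay link} $W(z|x_1,\dots,x_K,s)$ connects them to a relay. A \emph{direct link} $W'(z'|x'_1,\dots,x'_K,s')$ connects them to the receiver. The links are memoryless and have separate inputs, separate states and independent noise.

A code of blocklength $n$ consists of the following deterministic maps. User $k$ maps $\bfm_k$ to a pair of codewords $(\vx_k,\vx'_k)$. The relay maps $\vz$ to an index $\bfj\in[J]$, which reaches the receiver noiselessly. The receiver maps $(\bfj,\vz')$ to a list of at most $L$ message tuples. The error probability is the probability that the list misses $(\bfm_1,\dots,\bfm_K)$, maximized over the state sequences $(\vs,\vs')$. A bound on it also applies to random states that are independent of the messages.

Fix $R=(R_1,\dots,R_K)$ with all $R_k>0$. Let $C_L(R)$ be the infimum of those $C$ for which there is a sequence of codes with
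\[
\tfrac1n\log M_k\to R_k,\qquad \limsup\tfrac1n\log J\le C,
\]
and vanishing error. It is $\infty$ if there is no such $C$, and otherwise it is attained, by a diagonal argument. Define $C_{\rm key}(R)$ in the same way with $L=1$, when each user shares an independent secret key with the relay and the receiver.

We treat two models.
\begin{itemize}
\item In the \emph{discrete model}, the alphabets $\cX_k,\cS,\cZ$ and their primed versions are finite, and there are no cost constraints.
\item In the \emph{Gaussian model}, $\vz=\sum_k\vx_k+\vs+\vg$, where $\|\vx_k\|^2\le nP_k$, $\|\vs\|^2\le nN$ and $\vg\sim\mathcal N(0,\sigma^2\mathbf I_n)$. The direct link has the same form with parameters $P'_k,N',\sigma'$. All parameters are positive.
\end{itemize}

\section{Organization of the paper}
Sec.~\ref{sec:prior} reviews earlier work and Sec.~\ref{sec:results} states our theorems. Notation and tools are in Sec.~\ref{sec:notation} and Sec.~\ref{sec:prelim}. The discrete coding theorem is proved in Sec.~\ref{sec:discrete}, and its consequences in Sec.~\ref{sec:shapes}. Sec.~\ref{sec:gauss} treats the Gaussian model. Open questions are in Sec.~\ref{sec:open}.

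\section{Prior work}\label{sec:prior}
\subsection{Discrete alphabet}
Csisz\'ar and Narayan \cite{CN88} determined the deterministic code capacity of AVCs. List decoding without constraints was settled in \cite{BNP95,Hug97}; for constraints see \cite{SG12,ZJB20}. For two-user AVMACs, Jahn \cite{Jah81} found the keyed region, and Gubner \cite{Gub90} and Ahlswede and Cai \cite{AC99} determined when deterministic codes achieve it. Nitinawarat \cite{Nit13} bounded the smallest list size using matchings and complete bipartite graphs, and Cai \cite{Cai16} introduced general bipartite graphs. Our starting point \cite{Zha20} adds constraints. All these works concern a single hop.

Pereg and Steinberg \cite{PS18a,PS18b} give bounds and symmetrizability conditions for single-user arbitrarily varying relay channels. The closest work to ours is by Kosut and Kliewer \cite{KK14}. They show that an AVC inside a network can be replaced by a bit pipe when its two ends can establish common randomness. They leave the remaining case open in general, and give an example in which no bit pipe is equivalent. The idea that a relay behind a symmetrizable single-user AVC pays for each entry of its list should be credited to that example.

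Entropy functions have long been used to describe network capacities; see \cite{CG08}. Our undecidability result rests on a theorem of Yashfe \cite{Yas25}. Hardness for a small network is not new in itself: Peng has shown that the capacity of general relay channels is uncomputable (see the account in \cite{Unc27}). Our point is that the problem here has a single-letter solution with keys, and also with two users and no keys. It becomes undecidable through the list configurations of three users.

\subsection{Continuous alphabet}
The Gaussian AVC was solved in \cite{CN91} for unique decoding and in \cite{HK19} for list decoding. Our Gaussian converse adapts the recentering trick of \cite{HK19}, which was applied to two users in \cite{Zha20}. We do not use the Gaussian achievability statement of \cite{Zha20}; see Remark~\ref{rem:source}.

\section{Main results}\label{sec:results}
For $S\subseteq[K]$ write $R(S)=\sum_{k\in S}R_k$, and similarly $P(S)$. Given a discrete AVMAC $W$ and a product input distribution $\pi$, let
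\[
d_\pi(S)=\min_{q}I(\bfx_S;\bfz|\bfx_{S^c}),
\]
where $q$ ranges over laws of a state that is independent of the inputs. Let $\cD(W)$ be the convex hull of the functions $d_\pi$. It is compact. We call $R$ \emph{relay-decodable} if some $d\in\cD(W)$ satisfies $0<R(S)<d(S)$ for all nonempty $S$. These are Jahn's inequalities for the relay link, in strict form.

A \emph{configuration} $\cB=(\cV,\cE)$ has a finite vertex set $\cV=\cV_1\sqcup\dots\sqcup\cV_K$, a nonempty edge set $\cE\subseteq\cV_1\times\dots\times\cV_K$, and no isolated vertices. We identify configurations that differ by relabelling within each part. A \emph{subconfiguration} is a nonempty set of edges together with the vertices they cover. For an edge $e$, let $e_S$ be its vertices in the parts indexed by $S$. For $v\in\cV_k$ put $R_v=R_k$ and $\cX_v=\cX_k$, and for $A\subseteq\cV$ put $R(A)=\sum_{v\in A}R_v$.

The next definition is modelled on Cai's. We allow a separate jamming kernel for each edge.

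\begin{definition}
$W$ is \emph{$\cB$-symmetrizable} if there are kernels $\Psi$ and $(Q_e)_{e\in\cE}$ such that
\begin{equation}\label{eq:sym}
\sum_sW(z|x_e,s)\,Q_e(s|x_{\cV\setminus e})=\Psi(z|x_\cV)\qquad\text{for all }e,\ x_\cV,\ z.
\end{equation}
The family of such configurations is $\Sym(W)$. It always contains the single edge.
\end{definition}

A function $h$ on the subsets of $\cV$ is \emph{almost entropic} if it is a limit of functions $A\mapsto H(\xi_A)$, where $(\xi_v)_{v\in\cV}$ are finite-valued random variables. Write $h(A|A')=h(A\cup A')-h(A')$. Call $h$ \emph{feasible} for $(\cB,R,d)$ if it is almost entropic and
\begin{equation}\label{eq:feas}
h(v)\le R_v\quad(v\in\cV),\qquad h(e_S|e_{S^c})\le d(S)\quad(e\in\cE,\ S\subseteq[K]).
\end{equation}
The \emph{forwarding cost} of $\cB$ is
\[
\beta_\cB(R,d)=R(\cV)-\max\{h(\cV):h\text{ is feasible}\}.
\]
Here $h$ describes the uncertainty that the relay leaves about the messages on its list. Condition \eqref{eq:feas} says that the direct link can remove this uncertainty on whichever edge is real.

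\begin{theorem}[Coding theorem]\label{thm:main}
In the discrete model let $R$ be relay-decodable. Then $\Sym(W)$ is finite. Let $L^*$ be the largest number of edges of a configuration in $\Sym(W)\cap\Sym(W')$. If $L<L^*$, then $C_L(R)=\infty$. If $L\ge L^*$, then
\begin{equation}\label{eq:main}
C_L(R)=\min_{d\in\cD(W')}\ \max_{\cB\in\Sym(W)}\beta_\cB(R,d).
\end{equation}
With keys,
\begin{equation}\label{eq:key}
C_{\rm key}(R)=\min_{d\in\cD(W')}\ \max_{S\subseteq[K]}\big(R(S)-d(S)\big).
\end{equation}
\end{theorem}

For two users, the next theorem makes \eqref{eq:main} a single-letter formula.

\begin{theorem}[Two users]\label{thm:two}
Let $K=2$ and $d\in\cD(W')$. Put
\[
g_k=[R_k-d(\{k\})]^+,\qquad g_{12}=\max\{g_1,\ g_2,\ R_1+R_2-d(\{1,2\})\},\qquad \Delta=g_{12}-g_1-g_2.
\]
If the bipartite graph $\cB$ has $\kappa$ connected components and matching number $\nu$, then
\[
\beta_\cB(R,d)=|\cV_1|\,g_1+|\cV_2|\,g_2+\max\{\kappa\Delta,\ \nu\Delta\}.
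\]
\end{theorem}

\begin{theorem}[Every shape occurs]\label{thm:real}
A finite nonempty family of configurations equals $\Sym(W)$ for some discrete AVMAC $W$ if and only if it is closed under taking subconfigurations. Given such a family and a positive integer vector $R$, one can compute a deterministic $W$ of this kind for which $R$ is relay-decodable.
\end{theorem}

For example, take $R=(1,1)$ and a useless direct link. The four-cycle, the four-edge star and the four-edge matching give three channels with the same $L^*=4$ and the same $C_{\rm key}(R)=2$. Without keys their relay rates are $4$, $5$ and $8$.

\begin{theorem}[Three users]\label{thm:three}
Fix $K=3$ and any $L\ge1$. No algorithm decides whether $C_L(R)\le C$, given deterministic discrete AVMACs $W,W'$, a relay-decodable integer vector $R$, and an integer $C$.
\end{theorem}

For the Gaussian model let
\[
c(S)=\tfrac12\log\Big(1+\frac{P(S)}{N+\sigma^2}\Big),\qquad
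c'(S)=\tfrac12\log\Big(1+\frac{P'(S)}{N'+\sigma'^2}\Big),\qquad
\mathscr N=\Big\{a\in\mathbb Z_{\ge1}^K:\sum_k(a_k-1)P_k<N\Big\}.
\]

\begin{theorem}[Gaussian links]\label{thm:gauss}
Suppose that $0<R(S)<c(S)$ for all nonempty $S$, that $N$ is not a nonnegative integer combination of $P_1,\dots,P_K$, and that $L\ge\max_{a\in\mathscr N}\prod_ka_k$. Then
\begin{equation}\label{eq:gauss}
C_L(R)=\max\Big\{\sum_{i=0}^{p}\big(R(S_i)-c'(S_i)\big):\ p\ge0,\ \ S_0,\dots,S_p\subseteq[K],\ \ \sum_{i=1}^{p}P(S_i)<N\Big\}.
\end{equation}
\end{theorem}

The term $i=0$ is the usual cut-set requirement. By spending power $P(S)$, James makes the relay pay for the cut $S$ once more.

\section{Notation}\label{sec:notation}
Sequences are underlined, and random variables in information quantities are in boldface. Logarithms are binary, $[M]=\{1,\dots,M\}$ and $[x]^+=\max\{x,0\}$. We write $x_A=(x_v)_{v\in A}$ and $\cX_A=\prod_{v\in A}\cX_v$, and we regard an edge also as a set of $K$ vertices. Joint types are denoted by $\tau$. Distances between distributions are in the maximum norm, and $\|\cdot\|$ is the Euclidean norm. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly over the allowed states.

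\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Entropy functions.}
The almost entropic functions on a finite set form a closed convex cone \cite{ZY97}. They are monotone and submodular. The class is clearly preserved by dropping, duplicating and grouping variables. It is preserved by conditioning, since conditional entropies are averages of entropies. We use two further results.

\begin{lemma}[Mat\'u\v s \cite{Mat07}]\label{lem:matus}
If $h$ is almost entropic and $w_v\ge0$, then the convolution $A\mapsto\min_{A'\subseteq A}\big(h(A')+\sum_{v\in A\setminus A'}w_v\big)$ is almost entropic.
\end{lemma}

\begin{lemma}[Yashfe \cite{Yas25}]\label{lem:yashfe}
No algorithm decides whether the rank function of a given finite matroid is almost entropic.
\end{lemma}

\noindent\textbf{Symmetrizability.}
Let $W\times W'$ be the two links viewed as one AVMAC with output $(z,z')$.

\begin{lemma}\label{lem:sym}
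$\Sym(W)$ is closed under taking subconfigurations, and $\Sym(W\times W')\subseteq\Sym(W)\cap\Sym(W')$. If some $R$ is relay-decodable, then $\Sym(W)$ is finite.
\end{lemma}
\begin{proof}
For the first claim, fix the symbols of the deleted vertices in \eqref{eq:sym}. For the second, fix all inputs of one link and sum out its state and output.

For the third, fix $k$ and choose $\pi$ with $d_\pi(\{k\})>R_k$. Given $\cB\in\Sym(W)$, draw the $\bfx_v$ independently from the corresponding marginals of $\pi$, and draw $\bfz$ from $\Psi$. Let $v\in\cV_k$ lie on the edge $e$. By \eqref{eq:sym}, $(\bfx_e,\bfz)$ is an input-output pair of $W$ with an independent state. Using independence of the inputs,
\[
R_k<I(\bfx_v;\bfz|\bfx_{e\setminus v})\le I(\bfx_v;\bfz|\bfx_{\cV\setminus\cV_k}).
\]
Summing over $v\in\cV_k$ and using independence again gives $|\cV_k|R_k\le I(\bfx_{\cV_k};\bfz|\bfx_{\cV\setminus\cV_k})\le\log|\cZ|$.
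\end{proof}

\noindent\textbf{Channel coding.}
Call $\cA\subseteq\cM_1\times\dots\times\cM_K$ \emph{$(d,\eta)$-thin} if, for every $\mu\in\cA$ and every nonempty $S$, at most $2^{n(d(S)-\eta)}$ \emph{other} elements of $\cA$ agree with $\mu$ outside $S$. The following is a version of the elimination technique \cite{Ahl78,Jah81}.

\begin{lemma}[Seeded codes]\label{lem:seed}
Let $W$ be a discrete AVMAC, $d\in\cD(W)$ and $\eta>0$. Let $|\cM_k|\le2^{O(n)}$, and let $\mathscr A$ be a family of at most $2^{O(n)}$ sets, each $(d,\eta)$-thin. There are codewords $\vx_k(t_k,\mu_k)$, with seeds $t_k\in\mathbb Z_{n^2}$, and a decoder that is given $(t,\cA,\vz)$, with the following property. Uniformly over $\cA\in\mathscr A$, $\mu\in\cA$ and $\vs$, the decoder finds $\mu$ with probability $1-o(1)$ when $t=(t_1,\dots,t_K)$ is uniform.
\end{lemma}
\begin{proof}
Write $d=\sum_u\lambda_ud_{\pi_u}$ as a finite convex combination, and fix $\vu$ with type tending to $\lambda$. Draw all codeword symbols independently, using the marginals of $\pi_{\vu(i)}$ at time $i$. Let $\cK$ be the compact set of laws $\lambda_u\pi_u(x)\sum_sq(s|u)W(z|x,s)$, as $q$ varies. Choose $\gamma>0$ so that every law within $\gamma$ of $\cK$ has $I(\bfx_S;\bfz|\bfx_{S^c},\bfu)\ge d(S)-\eta/2$ for all $S$. The decoder looks for the unique element of $\cA$ whose codewords, together with $\vu$ and $\vz$, have type within $\gamma$ of $\cK$.

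The true tuple passes with high probability by Chebyshev's inequality, with $q$ the conditional type of $\vs$ given $\vu$. If another tuple differs from it exactly on $S$, its codewords for $S$ are independent of its other codewords and of $\vz$. So it has a given type $\tau$ with probability at most $2^{-nI_\tau(\bfx_S;\bfz|\bfx_{S^c},\bfu)}$. By thinness, some false tuple passes with probability at most $n^{O(1)}2^{-n\eta/2}$.

Now draw $n^2$ independent codebooks for each user, and fix $(\cA,\mu,\vs)$. Partition $\mathbb Z_{n^2}^K$ into cosets of the diagonal. Within a coset no codebook is used twice, so the error probabilities of its $n^2$ seed tuples are independent random variables. By Hoeffding's inequality, their average exceeds its mean by $n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. A union bound over the cosets and the $2^{O(n)}$ triples $(\cA,\mu,\vs)$ finishes the proof.
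\end{proof}

\section{List decoding oblivious AVMACs with a relay}\label{sec:discrete}
We first build a short code for \emph{tags}, whose decoder controls the shape of its list.

\begin{lemma}[Tag codes]\label{lem:tag}
Let $\Sym(W)$ be finite, and let $\Theta_1,\dots,\Theta_K$ be disjoint tag sets of size $n^{O(1)}$. For large $n$ there is a code of length $n_0=\lceil\sqrt n\rceil$ such that:
\begin{enumerate}
\item the decoder's list is always empty or the edge set of a configuration in $\Sym(W)$;
\item for each $\vs$ there is a set of $O(1)$ \emph{heavy} tags such that any transmitted tuple without a heavy tag is listed with probability $1-o(1)$.
\end{enumerate}
The bounds are uniform in $\vs$ and in the tuple.
\end{lemma}

The next three subsections prove this lemma. Let $\ell$ be one more than the largest number of edges in $\Sym(W)$.

\subsection{Decoding rules}
For a tuple of tags $e$ and a set of tags $A\supseteq e$, let $\cK(e,A)$ be the compact set of laws on $\cX_A\times\cZ$ of the form
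\[
\frac1{|\cX_A|}\sum_sW(z|x_e,s)\,Q(s|x_{A\setminus e}).
\]
A configuration is symmetrizable exactly when $\bigcap_{e\in\cE}\cK(e,\cV)\ne\emptyset$. There are finitely many configurations with at most $\ell$ edges. By compactness there is $\gamma\in(0,1)$ such that, for each nonsymmetrizable one, no law is within $\gamma$ of all its sets $\cK(e,\cV)$.

Tag $v$ has codeword $\vx_v$. The decoder lists $e$ if, for every $A\supseteq e$ with $|A|\le K\ell$, the type of $(\vx_A,\vz)$ is within $\gamma$ of $\cK(e,A)$.

\subsection{Codebook construction}
Put $\alpha=\gamma/(2|\cS|+1)$ and identify each $\cX_k$ with a cyclic group. A \emph{character} with support $A$, where $|A|\le K\ell$, is a product $\prod_{v\in A}\chi_v(x_v)$ of nontrivial group characters. The empty product is allowed. Evaluating a character along the codewords gives a vector in $\mathbb C^{n_0}$. In this subsection inner products are divided by $n_0$, so these are unit vectors.

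If the codewords are i.i.d.\ uniform, two distinct characters have expected inner product zero. There are $n^{O(1)}$ characters. By Hoeffding's inequality we can therefore fix a codebook with
\begin{equation}\label{eq:orth}
|\ip{\chi}{\chi'}|\le\alpha^2/2\qquad\text{for all }\chi\ne\chi'.
\end{equation}

Fix $\vs$, and let $f_s$ be the indicator vector of $\{i:\vs(i)=s\}$. Suppose $r$ characters satisfy $|\ip{\chi}{f_s}|>\alpha$. Align their phases, add them, and apply Cauchy--Schwarz. This gives $r^2\alpha^2\le r+r^2\alpha^2/2$, so $r\le2/\alpha^2$. Call a tag heavy if it lies in the support of such a character for some $s$. There are at most $2K\ell|\cS|/\alpha^2$ heavy tags.

Let $e$ contain no heavy tag, and let $A\supseteq e$ with $|A|\le K\ell$. Let $\tau$ be the type of $(\vx_A,\vs)$. The Fourier coefficients of $\tau(\cdot,s)$ whose support meets $e$ have modulus at most $\alpha$. Fourier inversion gives
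\[
\big|\tau(x_A,s)-\tau(x_{A\setminus e},s)/|\cX_e|\big|\le\alpha.
\]
In the same way, \eqref{eq:orth} with $\chi'=1$ shows that $\tau(x_{A\setminus e})$ is within $\alpha$ of uniform. With $Q(s|x_{A\setminus e})$ the conditional type, it follows that
\[
\big|\tau(x_A,s)-Q(s|x_{A\setminus e})/|\cX_A|\big|\le2\alpha .
\]
So when $e$ is sent, the expected type of $(\vx_A,\vz)$ is within $2\alpha|\cS|$ of $\cK(e,A)$. By Hoeffding's inequality the actual type is within $\alpha$ of its expectation, for all $n^{O(1)}$ sets $A$ at once, with high probability. This proves the second property.

\subsection{Unambiguity of decoding}
Any nonempty collection of at most $\ell$ listed tuples is a configuration with $|\cV|\le K\ell$. The type of $(\vx_\cV,\vz)$ is within $\gamma$ of all its sets $\cK(e,\cV)$. Hence it is symmetrizable, and so has fewer than $\ell$ edges. Thus the whole list has fewer than $\ell$ tuples, and it is empty or symmetrizable. This proves Lemma~\ref{lem:tag}.

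\subsection{Achievability}
Fix $d\in\cD(W')$ and a small $\eta>0$. Let $\cM_k$ be the cyclic group of order $\lfloor2^{nR_k}\rfloor$, and put $\cM_v=\cM_k$ for $v\in\cV_k$. The relay compresses its list by a covering argument of the kind used in \cite{Ahl80}.

\begin{lemma}[Compressing a list]\label{lem:cover}
For each $\cB$ and large $n$ there is a set $\cA_\cB\subseteq\prod_{v\in\cV}\cM_v$ whose projection to every edge is $(d,\eta)$-thin, and such that $2^{n(\beta_\cB(R,d)+O(\eta))}$ translates of $\cA_\cB$ cover $\prod_v\cM_v$.
\end{lemma}
\begin{proof}
Take an optimal feasible $h$. For large $n$ there is a joint type on some fixed finite alphabets, indexed by $\cV$, whose entropies are all within $2\eta$ of $h$. Let $\cT$ be its type class and $\cT_A$ the projection to $A$. The standard bounds on type classes and conditional type classes give three facts:
\begin{itemize}
\item $|\cT|\ge2^{n(h(\cV)-3\eta)}$;
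\item $|\cT_v|\le2^{n(R_v+2\eta)}$;
\item every fiber of the projection $\cT_e\to\cT_{e_{S^c}}$ has size at most $2^{n(d(S)+4\eta)}$.
\end{itemize}
Split each $\cT_v$ into numbered cells of size at most $|\cM_v|$. For each $e$ and nonempty $S$, split each fiber into numbered cells of size at most $\lceil2^{n(d(S)-\eta)}\rceil$. Each splitting needs at most $2^{6n\eta}$ cells. Color an element of $\cT$ by all of its cell numbers.

The largest color class has at least $2^{n(h(\cV)-O(\eta))}$ elements, and its edge projections are thin. Its $v$-coordinates lie in one cell, which we embed in $\cM_v$. This defines $\cA_\cB$. Finally, if $G=\prod_v\cM_v$, then $1+\lceil|G|\ln|G|/|\cA_\cB|\rceil$ random translates leave fewer than one point uncovered in expectation.
\end{proof}

\noindent\textbf{Encoding.}
Let $p$ be a prime between $n^{2K+2}$ and $2n^{2K+2}$. The message of user $k$ is
\[
(\mu_k,t_k,t'_k,w_k)\in\cM_k\times\mathbb Z_{n^2}\times\mathbb Z_{n^2}\times\mathbb F_p .
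\]
Let $F_\mu$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $\mu$. The tag of user $k$ is $\theta_k=(w_k,F_{\mu_k}(w_k))$. Using a hash to select from a list is a standard device \cite{Lan04}. There are three phases.
\begin{enumerate}
\item For $n$ uses, user $k$ sends $\mu_k$ over $W$ with seed $t_k$, and over $W'$ with seed $t'_k$, as in Lemma~\ref{lem:seed}. For $W$, the family $\mathscr A$ consists of $\prod_k\cM_k$ alone. For small $\eta$ this set is thin with respect to the element of $\cD(W)$ that witnesses relay-decodability. For $W'$, the family consists of all translates of edge projections of the sets $\cA_\cB$, $\cB\in\Sym(W)$.
\item For $n_0$ uses, user $k$ sends $\theta_k$ over $W$ with a tag code.
\item For $n_0$ uses, user $k$ sends $(\theta_k,t_k,t'_k)$ over $W\times W'$ with a tag code.
\end{enumerate}
The total length is $n+o(n)$, and the message rates tend to $R$.

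\noindent\textbf{Relaying.}
The relay decodes phase 1 under each of the $n^{2K}$ seed tuples. This gives at most $n^{2K}$ candidates for each $\mu_k$. From phase 2 it gets a configuration $\cB\in\Sym(W)$ whose vertices are tags, or it reports failure. It labels each vertex $v=(w,y)\in\cV_k$ with the first candidate $\mu$ for user $k$ such that $F_\mu(w)=y$, or with $0$ if there is none.

The relay sends $\cB$ with its tags, the index of a covering translate of $\cA_\cB$ that contains the vector of labels, and its raw observation of phase 3. This takes $n(\max_\cB\beta_\cB(R,d)+O(\eta))+o(n)$ bits.

\noindent\textbf{Decoding.}
The receiver now has both outputs of phase 3. By Lemmas~\ref{lem:sym} and~\ref{lem:tag} it obtains at most $L^*$ tuples $(\theta,t,t')$. For each one in which $\theta$ is an edge of $\cB$, it projects the announced translate to that edge. It decodes phase 1 of the direct link within this projection, using the seeds $t'$. Each tuple thus yields at most one full message tuple.

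\noindent\textbf{Error analysis.}
Fix the states. The following events hold with high probability.
\begin{itemize}
\item Every true $\mu_k$ is a candidate, by Lemma~\ref{lem:seed}.
\item No other candidate for user $k$ matches $\theta_k$. Indeed, $w_k$ is independent of $\mu$ and of phase 1, and the polynomials have degree $O(n)$. So a false match has probability $O(n^{2K+1}/p)$.
\item The true tuples are listed in phases 2 and 3. Each tag takes any given value with probability at most $1/p$, so it is heavy with probability $O(1/p)$.
\end{itemize}
On these events, the projection $\cA^*$ of the translate to the true edge $\theta$ contains $\mu$. The set $\cA^*$ is a function of $\mu$, $w$ and the relay's observations in phases 1 and 2. These are jointly independent of $t'$ and of the noise on $W'$. Conditioning on them, Lemma~\ref{lem:seed} shows that the receiver finds $\mu$ with high probability. Letting $\eta\to0$ gives
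\[
C_L(R)\le\max_{\cB\in\Sym(W)}\beta_\cB(R,d)\qquad\text{for all }L\ge L^*\text{ and }d\in\cD(W').
\]

\subsection{Converse}\label{sec:converse}
Take codes with rates $R$, relay rate at most $C$, any fixed list size $L$, and error $\epsilon_n\to0$. Let $\pi_i$ be the law of the inputs to $W'$ at time $i$. It is a product law, so $d_n=\frac1n\sum_id_{\pi_i}\in\cD(W')$. Pass to a subsequence on which $d_n\to d$.

Fix $\cB\in\Sym(W)$. Give each vertex $v\in\cV_k$ an independent uniform message $\bfm_v\in[M_k]$ and encode it with user $k$'s encoder. Generate $\vz$ from these codewords through $\Psi^{\otimes n}$, and let $\bfj$ be the relay's response. The function
\[
h_n(A)=\tfrac1nH(\bfm_A|\bfj)
\]
is almost entropic and satisfies
\begin{equation}\label{eq:hn}
h_n(v)\le R_v+o(1),\qquad h_n(\cV)\ge R(\cV)-C-o(1).
\end{equation}

Fix an edge $e$ and a set $S$. By \eqref{eq:sym}, the same joint law arises when the users send $\bfm_e$ and James draws $\vs$ from the other codewords through $Q_e^{\otimes n}$. This state is independent of $\bfm_e$. On the direct link let James draw independent states, using at time $i$ a law that attains $d_{\pi_i}(S)$. Fano's inequality for lists gives
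\[
H(\bfm_e|\bfj,\underline{\bfz}')\le1+\log L+\epsilon_n\sum_k\log M_k=o(n).
\]
Therefore
\begin{align}
nh_n(e_S|e_{S^c})&\le I(\bfm_{e_S};\underline{\bfz}'|\bfm_{e_{S^c}},\bfj)+o(n)\label{eq:fano}\\
&\le\sum_i\big(H(\bfz'_i|\bfx'_{S^c,i})-H(\bfz'_i|\bfx'_{[K],i})\big)+o(n)=nd_n(S)+o(n).\notag
\end{align}
The second line uses that, given $\bfm_e$, the direct outputs are independent of each other and of $\bfj$.

The function $h_n$ does not depend on $e$ or $S$. So every limit point of $h_n$ is feasible, and \eqref{eq:hn} gives $C\ge\beta_\cB(R,d)$. The same $d$ serves for all $\cB$. Together with achievability, this proves \eqref{eq:main} and shows that the minimum is attained.

Now let $\cB\in\Sym(W)\cap\Sym(W')$. Draw the $\bfm_v$ as before, and generate both outputs through their symmetrizing kernels. For each edge $e$, the receiver's list contains $\bfm_e$ with probability at least $1-\epsilon_n$. The tuples $\bfm_e$ are distinct with probability $1-o(1)$. Taking expectations gives $|\cE|(1-\epsilon_n)\le L+o(1)$. Hence $L\ge L^*$.

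\begin{remark}\label{rem:private}
Private randomness at the users does not help. Give each vertex its own copy of it, and condition on all copies in the definition of $h_n$. In \eqref{eq:fano}, drop the conditioning on the copies outside $e$. The rest is unchanged.
\end{remark}

\subsection{Recovering the keyed and single-hop results}
With keys, the relay and the receiver know the seeds. The relay decodes $\mu$ and applies Lemma~\ref{lem:cover} to the single edge. The converse also holds for the single edge, after conditioning on the keys as in Remark~\ref{rem:private}. So \eqref{eq:key} follows once we evaluate $\beta$ for one edge.

Put $\rho=\min_S(d(S)+R(S^c))$. Every feasible $h$ has $h(\cV)\le\rho$. The function $h(A)=\min\{\rho,R(A)\}$ attains this value and satisfies \eqref{eq:feas}. It is almost entropic by Lemma~\ref{lem:matus}, applied to $K$ copies of one variable of entropy $\rho$. Thus $\beta=\max_S(R(S)-d(S))$, and Theorem~\ref{thm:main} is proved.

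If $W'$ has constant output, then $d=0$ and every configuration lies in $\Sym(W')$. Formula \eqref{eq:main} becomes $\max_\cB\sum_k|\cV_k|R_k$. A relay of unlimited rate can forward its observation, so $L^*$ is then the smallest list size of the single AVMAC $W$. This is a $K$-user form of the theorems of \cite{Hug97,Cai16}.

\section{The cost of a configuration}\label{sec:shapes}
\subsection{Two users}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Lower bound.} For feasible $h$ let $\varphi(A)=R(A)-h(A)$. This function is nondecreasing and supermodular, with $\varphi(\emptyset)=0$. For an edge $e$ with vertex $v\in\cV_k$, condition \eqref{eq:feas} gives
\[
\varphi(e)-\varphi(e\setminus v)\ge g_k,\qquad\varphi(e)\ge g_{12}.
\]
Take a matching with $t$ edges that meets every component. Build $\cV$ by adding these edges first. Then add the other vertices one at a time, each adjacent to a vertex already present. By supermodularity,
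\[
\varphi(\cV)\ge tg_{12}+(|\cV_1|-t)g_1+(|\cV_2|-t)g_2=|\cV_1|g_1+|\cV_2|g_2+t\Delta.
\]
Both $t=\kappa$ and $t=\nu$ are possible.

\emph{Upper bound for $\Delta\le0$.} Give each component a common variable of entropy $-\Delta$. Give each $v\in\cV_k$ a private variable of entropy $R_k-g_k$. Take all these variables independent, and let $\xi_v$ be the private variable of $v$ together with the common variable of its component. Since $-\Delta\le g_k$, we have $h(v)\le R_k$. On an edge,
\[
h(v|e\setminus v)=R_k-g_k\le d(\{k\}),\qquad h(e)=R_1+R_2-g_{12}\le d(\{1,2\}).
\]
So $h$ is feasible, and it attains the bound with $t=\kappa$.

\emph{Upper bound for $\Delta>0$.} Here $g_{12}=R_1+R_2-d(\{1,2\})$. Since $d$ is monotone,
\[
R_1-g_1-\Delta=d(\{1,2\})-\min\{R_2,d(\{2\})\}\ge0,
\]
and likewise for user 2. By K\H{o}nig's theorem there is a vertex cover of size $\nu$. Take independent variables with $h(v)=R_k-g_k-\Delta$ on the cover and $h(v)=R_k-g_k$ elsewhere. Every edge meets the cover, so $h$ is feasible. It attains the bound with $t=\nu$.
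\end{proof}

\subsection{Every shape occurs}
\begin{proof}[Proof of Theorem~\ref{thm:real}]
Necessity is part of Lemma~\ref{lem:sym}. Conversely, let $\mathscr F$ be a finite closed family, and let $\lambda$ be its largest number of edges. Put $w=K(\lambda+1)$, and take all input alphabets equal to $[q]$ with $q>2w^2$.

A state consists of a configuration $\cB\in\mathscr F$, an edge $e$ of $\cB$, and labels in $[q]$ for the vertices outside $e$. The channel writes the inputs on $e$ and outputs $\cB$ with the complete labelling. Clearly $\mathscr F\subseteq\Sym(W)$. An output leaves at most $\lambda$ possible input tuples. So uniform inputs give $d_\pi(S)\ge|S|\log q-\log\lambda$, and $R$ is relay-decodable once $q>\lambda2^{\max_kR_k}$.

Let $\cB'\in\Sym(W)$ have at most $\lambda+1$ edges. Give its vertices independent uniform symbols $\bfx_v$, and draw the output from $\Psi$. Apply \eqref{eq:sym} to an edge $f$ of $\cB'$. It shows that, almost surely, some edge of the output carries $\bfx_f$. In this representation, for $v\in f$, the state and the other inputs are independent of $\bfx_v$. So $\bfx_v$ occurs a second time in the output with probability at most $w/q$.

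With probability at least $1-2w^2/q>0$, the $\bfx_v$ are therefore distinct and each occurs exactly once. Map $v$ to the vertex that carries $\bfx_v$. This embeds $\cB'$ in a member of $\mathscr F$, so $\cB'\in\mathscr F$. In particular, no symmetrizable configuration has exactly $\lambda+1$ edges. By Lemma~\ref{lem:sym}, none has more.
\end{proof}

\subsection{Three users}
We prove Theorem~\ref{thm:three} by reduction from Lemma~\ref{lem:yashfe}. Take a matroid on a set $G_0$, of rank $r$. We may assume $r\ge1$. Let $t,u_1,\dots,u_r$ be a basis of $\mathbb F_3^{r+1}$, and consider the linear matroid on
\[
G_1=\{0,\ t,\ u_1,\dots,u_r,\ u_1+t,\ u_1+2t\}.
\]
Let $\rk$ be the rank function of the direct sum on $G=G_0\sqcup G_1$. Then $\rk(G)=2r+1$.

Define a configuration $\cB$ as follows. For each $X\subseteq G$ with $\rk(X)\le r$ there are vertices $a_X\in\cV_1$ and $b_X\in\cV_2$. For each $i\in G$ there is a vertex $c_i\in\cV_3$. The triple $(a_X,b_Y,c_i)$ is an edge when $X\cup Y$, $X\cup\{i\}$ and $Y\cup\{i\}$ have the same closure. In particular, $(a_X,b_X,c_i)$ is an edge whenever $i$ is in the closure of $X$, so no vertex is isolated.

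Put $R^\circ=(r,r,1)$. Let $\cH$ be the set of almost entropic $h$ on $\cV$ with $h(v)\le R^\circ_v$ and $h(v|e\setminus v)=0$ for all $v\in e\in\cE$.

\begin{lemma}\label{lem:matroid}
The matroid on $G_0$ is almost entropic if and only if $\max_{h\in\cH}h(\cV)\ge2r+1$.
\end{lemma}
\begin{proof}
If the matroid is almost entropic, so is $\rk$. Let $h(A)$ be the rank of the union of the subscripts of the vertices in $A$. Then $h\in\cH$ and $h(\cV)=2r+1$.

Conversely, let $h\in\cH$ with $h(\cV)\ge2r+1$. Say that $A$ \emph{determines} $v$ if $h(v|A)=0$. This relation is transitive, and any two vertices of an edge determine the third. For $j\in\mathbb F_3$ let $X_j=\{u_1+jt,u_2,\dots,u_r\}$. Put $A_0=\{a_{X_0},c_t\}$, so that $h(A_0)\le r+1$.

The triples $(a_{X_j},b_{X_{j'}},c_t)$ with $j\ne j'$ are edges. Hence $A_0$ determines all $a_{X_j}$ and $b_{X_j}$. The edges $(a_{X_j},b_{X_j},c_i)$ then show that $A_0$ determines $c_i$ for every $i\in G_1$, including the loop $0$.

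Suppose $\rk(X\cup\{i\})\le r$. Then $(a_X,b_{X\cup\{i\}},c_i)$ and $(a_{X\cup\{i\}},b_{X\cup\{i\}},c_0)$ are edges. So, given $c_0$ and $c_i$, the vertices $a_X$ and $a_{X\cup\{i\}}$ determine each other. Removing the elements of $X_0$ one by one shows that $A_0$ determines $a_\emptyset$. Adding elements one by one gives, for every $X$ of rank at most $r$,
\begin{equation}\label{eq:det}
A_0\cup\{c_i:i\in X\}\ \text{ determines }a_X,\ b_X,\text{ and }c_j\text{ for all $j$ in the closure of }X.
\end{equation}

For $X\subseteq G_0$ let $f(X)=h(\{c_i:i\in X\}|A_0)$. This function is almost entropic and is at most $1$ on singletons. Applying \eqref{eq:det} to a basis of $X$ gives $f(X)\le\rk(X)$. Also, $A_0$ and the $c_i$ with $i\in G_0$ determine every vertex, so $f(G_0)=h(\cV)-h(A_0)\ge r$. Extending a basis of $X$ to a basis of $G_0$ gives
\[
r\le f(G_0)\le f(X)+r-\rk(X).
\]
Thus $f$ is the rank function of the given matroid.
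\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $R=R^\circ+(1,1,1)$. Use Theorem~\ref{thm:real} to compute $W$ such that $R$ is relay-decodable and $\Sym(W)$ consists of the subconfigurations of $\cB$. Restricting a feasible $h$ to a subconfiguration preserves feasibility and cannot increase $R(\cV)-h(\cV)$. So $\cB$ attains the maximum in \eqref{eq:main}.

On the direct link, user $k$ inputs one bit and a string of $R_k^\circ$ further bits. The state names a user. The output consists of the state, the three single bits, and the strings of the two users not named. The single bits are noiseless, so \eqref{eq:sym} cannot hold for two distinct edges. Hence $L^*=1$. Uniform inputs give
\[
d^*(S)=|S|+\min_kR^\circ(S\setminus\{k\}).
\]
Constant states show that $d\le d^*$ for all $d\in\cD(W')$. Therefore $C_L(R)=\beta_\cB(R,d^*)$ for every $L\ge1$. We claim that
\begin{equation}\label{eq:shift}
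\beta_\cB(R,d^*)=R^\circ(\cV)-\max_{h\in\cH}h(\cV).
\end{equation}

If $h\in\cH$, the chain rule gives $h(e_S|e_{S^c})\le R^\circ(S\setminus\{k\})$ for every $k$. So $A\mapsto h(A)+|A|$ is feasible. This proves ``$\le$''.

For the other direction, let $h$ be feasible, and define
\[
\psi(A)=h(A)-|A|,\qquad\bar\psi(A)=\min_{A'\supseteq A}\psi(A'),\qquad h^\circ(A)=\bar\psi(A)-\bar\psi(\emptyset).
\]
To see that $h^\circ$ is almost entropic, duplicate every vertex and call the set of copies $\hat\cV$. Apply Lemma~\ref{lem:matus} with weight $1$ on the copies and weight $h(\cV)$ on the originals. The resulting value at $A\cup\hat\cV$ is $\bar\psi(A)+|\cV|$. Conditioning on $\hat\cV$ gives $h^\circ$.

Adding $v$ to a set raises $\psi$ by at most $R^\circ_v$. If $v\in e$ and the set contains $e\setminus v$, it does not raise $\psi$ at all, because $d^*(\{k\})=1$. Both properties pass to $\bar\psi$, so $h^\circ\in\cH$. Since $\bar\psi(\emptyset)\le0$, we have $h^\circ(\cV)\ge h(\cV)-|\cV|$. This proves \eqref{eq:shift}.

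By Lemma~\ref{lem:matroid}, $C_L(R)\le R^\circ(\cV)-(2r+1)$ holds exactly when the given matroid is almost entropic. Lemma~\ref{lem:yashfe} finishes the proof.
\end{proof}

On all these instances, \eqref{eq:key} gives simply $C_{\rm key}(R)=r$.

\section{List decoding Gaussian AVMACs with a relay}\label{sec:gauss}
A short tag phase is useless under a power constraint, since James can concentrate his energy on it. We instead spread fresh randomness over several long blocks, and decode with one block left out at a time.

For achievability it suffices to construct, for each small $\eta>0$, codes with powers at most $P_k+\eta$ and $P'_k+\eta$. Indeed, lowering the powers slightly preserves the hypotheses of Theorem~\ref{thm:gauss} and the set $\mathscr N$, and changes \eqref{eq:gauss} only slightly.

\subsection{Code design}
Call vectors $\vx_1,\dots,\vx_K,\vz\in\mathbb R^n$ \emph{$(\Lambda,\delta)$-typical} if, with $\vw=\vz-\sum_k\vx_k$, for all $k,l$,
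\[
|\ip{\vx_k}{\vx_l}-nP_k\mathbf 1_{k=l}|\le\delta n,\qquad|\ip{\vx_k}{\vw}|\le\delta n,\qquad\|\vw\|^2\le n(\Lambda+\delta).
\]

\begin{lemma}\label{lem:pack}
Let $S\ne\emptyset$. Let $\vx_k\sim\mathcal N(0,P_k\mathbf I_n)$, $k\in S$, be independent, and fix the other vectors. The probability of $(\Lambda,\delta)$-typicality is at most $2^{-n(\frac12\log(1+P(S)/\Lambda)-O(\delta))}$.
\end{lemma}
\begin{proof}
Put $\vx=\sum_{k\in S}\vx_k$, $\vy=\vz-\sum_{k\notin S}\vx_k$ and $\alpha=P(S)/(P(S)+\Lambda)$. Typicality implies $\|\vx\|^2\ge n(P(S)-O(\delta))$ and
\[
\|\vx-\alpha\vy\|^2=\|(1-\alpha)\vx-\alpha\vw\|^2\le n(\alpha\Lambda+O(\delta)).
\]
This region has volume at most $(2\pi e\alpha\Lambda)^{n/2}2^{O(\delta)n}$. On it, the density of $\vx$ is at most $(2\pi eP(S))^{-n/2}2^{O(\delta)n}$. Multiply the two bounds.
\end{proof}

\begin{lemma}\label{lem:gseed}
Lemma~\ref{lem:seed} holds for the Gaussian direct link, with $d=c'$ and powers at most $P'_k+\eta$.
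\end{lemma}
\begin{proof}
Use i.i.d.\ Gaussian codewords of variance $P'_k$, and decode by $(N'+\sigma'^2,\delta)$-typicality with the primed powers and small $\delta$. The true tuple is typical with high probability. Lemma~\ref{lem:pack} and thinness exclude the others. Replace a codeword of excessive power by zero, and count its use as an error.

The seeds are introduced as before. An error probability changes by at most $\|\vs-\tilde{\vs}\|/\sigma'$ when $\vs$ is replaced by $\tilde{\vs}$, because this bounds the total variation distance between the outputs. So the union bound is needed only over a $1/n$-net of states. Such a net has $2^{O(n\log n)}$ points, which the bound $\exp(-2n^{3/2})$ allows.
\end{proof}

\begin{lemma}\label{lem:glist}
Assume the hypotheses of Theorem~\ref{thm:gauss}, and let $|\cM_k|=2^{nR_k+o(n)}$. There is a code for the relay link, with powers at most $P_k+\eta$, in which user $k$ sends a uniform pair $(\mu_k,\theta_k)$, where $\mu_k\in\cM_k$ and $\theta_k$ has $o(n)$ bits. With high probability the relay finds one list per user, each containing that user's pair, such that the vector of list sizes is in $\mathscr N$.
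\end{lemma}
\begin{proof}
\emph{Construction.} Split time into $D$ blocks of length $m=n/D$, ignoring rounding. Put $\Lambda=ND/(D-1)+\sigma^2$. Since $R(S)<c(S)$, we can choose a large constant $D$ and small $\delta_0,\eta_0>0$ so that Lemma~\ref{lem:pack}, at length $n-m$ and tolerance $2\delta_0$, gives the bound $2^{-n(R(S)+\eta_0)}$ for all nonempty $S$.

Let $T=\lceil\log n\rceil$. For $\mu\in\cM_k$, $b\in[D]$ and $\theta\in[T]$, draw independent \emph{segments} $\vx_k(\mu,b,\theta)\sim\mathcal N(0,P_k\mathbf I_m)$. User $k$ has $\theta_k\in[T]^D$ and sends $\vx_k(\mu_k,b,\theta_{k,b})$ in block $b$. If that segment has energy above $m(P_k+\eta)$, the user sends zero in that block.

Let $\cL_b$ be the set of tuples in $\prod_k\cM_k$ that, for some choice of the $\theta$'s, are $(\Lambda,\delta_0)$-typical with $\vz$ when block $b$ is deleted.

\emph{The sets $\cL_b$ are bounded.} We claim that for some constant $\ell_0$, with probability $1-o(1)$ over the codebook, $|\cL_b|\le\ell_0$ for all $b$ and all $\vz$. Typicality forces the undeleted part of $\vz$ to have norm $O(\sqrt n)$. So we may restrict it to a net of $2^{O(n)}$ points, at the price of doubling $\delta_0$.

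Fix a constant $p$. By the sunflower lemma \cite{ER60}, a large enough set of tuples contains $p$ tuples that agree outside some nonempty $S$ and are pairwise different in every coordinate of $S$. Condition on the segments of the users outside $S$. For fixed $\theta$'s, the $p$ typicality events are then independent. The union bound over net points, messages and $\theta$'s is
\[
2^{O(n)}\cdot2^{p(nR(S)+o(n))}\cdot2^{-pn(R(S)+\eta_0)},
\]
where the first factor does not depend on $p$. This tends to zero for large $p$, proving the claim.

\emph{Further properties of the codebook.} Choose $\delta>0$ small in terms of $\ell_0$, $\delta_0$, $\eta$ and the channel. With probability $1-o(1)$ the following also hold, for suitable constants $\Gamma$ and $\ell_1$.
\begin{enumerate}
\item[(a)] Every segment has energy at most $\Gamma m$.
\item[(b)] For all $b$ and $(k,\mu)\ne(l,\tilde\mu)$, at most $\ell_1$ values of $\theta$ satisfy $|\ip{\vx_k(\mu,b,\theta)}{\vx_l(\tilde\mu,b,\tilde\theta)}|>\delta m$ for some $\tilde\theta$.
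\item[(c)] For all but an $o(1)$ fraction of tuples $\mu$, in every block the Gram matrix of the $KT$ segments of $\mu$ is entrywise within $\delta m$ of the diagonal matrix with entries $mP_k$.
\item[(d)] For all $k,b,\theta$, the average over $\mu$ of $\vx_k(\mu,b,\theta)\vx_k(\mu,b,\theta)^\top$ has Frobenius norm at most $n^{3/4}$.
\end{enumerate}
Property (a) follows from a chi-square tail bound and a union bound. For (b), condition on segments of $(l,\tilde\mu)$ satisfying (a). Different values of $\theta$ are then bad independently, each with probability $2^{-\Omega(n)}$, and there are only $2^{O(n)}$ pairs of messages. Properties (c) and (d) follow from Markov's inequality. The expected bad fraction in (c) is exponentially small, and the expected squared norm in (d) is $O(n)$. Fix a codebook with all these properties.

\emph{Decoding.} A pair $(k,\mu)$ is a \emph{candidate} if, for every $b$, $\mu$ is the $k$-th entry of a tuple in $\cL_b$. There are at most $K\ell_0$ candidates. A candidate \emph{survives} if in each block $b$ there is exactly one $\theta$ for which $\vx=\vx_k(\mu,b,\theta)$ satisfies
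\begin{equation}\label{eq:survive}
\|\vx\|^2\le m(P_k+\delta),\qquad\ip{\vz_b}{\vx}\ge m\big(P_k-(K+2)\delta\big),\qquad|\ip{\vx}{\vy}|\le\delta m,
\end{equation}
the last for all block-$b$ segments $\vy$ of all other candidates. The relay lists the survivors with their $\theta$'s.

\emph{The true messages survive.} Fix $\vs$. By (d), for each $k,b,\theta$, the mean of $\ip{\vx_k(\mu_k,b,\theta)}{\vs_b}^2$ over $\mu_k$ is at most $Nn^{7/4}$. So with high probability all $KDT$ segments of the true messages have inner product at most $\delta m$, in absolute value, with the corresponding $\vs_b$. By (a), the same holds with the noise $\vg_b$. The state has energy at most $(n-m)ND/(D-1)$. Together with (c) and concentration of the noise, this puts the true tuple in every $\cL_b$ with high probability.

The pair $(\mu,\cL_b)$ is independent of $\vg_b$ and of the true $\theta_{k,b}$, because block $b$ was deleted. Two more events therefore hold with high probability.
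\begin{itemize}
\item The transmitted segments satisfy the last condition in \eqref{eq:survive}. By (b), each fails it with probability at most $K\ell_0\ell_1/T$.
\item Every block-$b$ segment $\vy$ of every candidate has $|\ip{\vg_b}{\vy}|\le\delta m$. This follows from (a) and a union bound over the at most $K\ell_0T$ segments arising from $\cL_b$.
\end{itemize}
Expanding $\vz_b$ shows that the transmitted segments satisfy \eqref{eq:survive}. Every other segment of a true message has $\ip{\vz_b}{\vx}\le(K+2)\delta m$ and fails it. So the true messages survive, with the right $\theta$'s.

\emph{The list sizes.} Let user $k$ have $a_k$ survivors, and put $\Pi=\sum_k(a_k-1)P_k$. Work on the events above. Subtracting the transmitted segments and the noise from $\vz_b$ shows that each selected segment of a false survivor for user $k$ has
\[
\ip{\vs_b}{\vx}\ge m\big(P_k-(2K+3)\delta\big).
\]
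Concatenate the selected segments of each false survivor, and let $\vu$ be the sum of these vectors. Then
\[
\ip{\vs}{\vu}\ge n(\Pi-O(\delta)),\qquad\|\vu\|^2\le n(\Pi+O(\delta)),
\]
with constants depending only on $K$ and $\ell_0$. By Cauchy--Schwarz, $\Pi-O(\delta)\le\sqrt{N(\Pi+O(\delta))}$. Now $\Pi$ lies in a finite set that is independent of $\delta$ and does not contain $N$. For small $\delta$ this forces $\Pi<N$, that is, $a\in\mathscr N$.
\end{proof}

\subsection{Achievability}
The function $c'$ is monotone and submodular, and hence so is
\[
\tilde c(S)=\min_{S'\subseteq S}\big(c'(S')+R(S\setminus S')\big).
\]
Fix $a\in\mathscr N$, and number the users so that $a_1\ge\dots\ge a_K$. Take the greedy vector \cite{Edm70}
\[
r_k(a)=\tilde c([k])-\tilde c([k-1])\ge0.
\]
By submodularity, $\sum_{k\in S}r_k(a)\le\tilde c(S)\le\min\{c'(S),R(S)\}$. The sets $U_i=\{k:a_k>i\}$, $i\ge0$, are initial segments. Therefore
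\[
\sum_ka_k\big(R_k-r_k(a)\big)=\sum_{i\ge0}\big(R(U_i)-\tilde c(U_i)\big)=\sum_{i\ge0}\big(R(S_i)-c'(S_i)\big)
\]
for some $S_i\subseteq U_i$. Moreover $\sum_{i\ge1}P(S_i)\le\sum_k(a_k-1)P_k<N$. So this quantity is at most the right side of \eqref{eq:gauss}.

Let $\mu_k$ consist of a seed $t_k\in\mathbb Z_{n^2}$ and a string of $\lfloor nR_k\rfloor$ bits. User $k$ sends $(\mu_k,\theta_k)$ to the relay by Lemma~\ref{lem:glist}. The user sends the string over the direct link with seed $t_k$, by Lemma~\ref{lem:gseed}.

If the relay's list sizes $a$ are not in $\mathscr N$, it reports failure. Otherwise it sends $a$ and every entry of every list, omitting the last $\lfloor n[r_k(a)-\eta]^+\rfloor$ bits of each string of user $k$. Its rate exceeds \eqref{eq:gauss} by at most $O(\eta)+o(1)$.

A choice of one prefix per user defines a $(c',\eta)$-thin set of completions. These sets, for all $a\in\mathscr N$, form the family $\mathscr A$ of Lemma~\ref{lem:gseed}. The receiver decodes once for each of the $\prod_ka_k\le L$ combinations of list entries. For each fixed $a$, the set of completions of the true prefixes is independent of the seeds, so decoding within it succeeds with high probability. A union bound over the finite set $\mathscr N$, followed by $\eta\to0$, proves achievability.

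\subsection{Converse}
Take codes with rates $R$, relay rate at most $C$, any fixed $L$, and vanishing error. Fix $\gamma>0$.

We first recenter the codebooks for the relay link. We claim that, along a subsequence, each user has a subset of messages of density bounded away from zero, and a center $\vo_k$, such that for a uniform message in the subset
\begin{equation}\label{eq:center}
\|\vx_k-\vo_k\|^2\le nP_k\ \text{ always},\qquad\sup_{\|\vu\|=1}\Pr\big[\ip{\vx_k-\vo_k}{\vu}>\gamma\sqrt n\big]\to0.
\end{equation}
Start with all messages and $\vo_k=0$. If the second condition fails, pass to a subsequence on which some $\vu$ makes the probability bounded away from zero. Keep only the messages in that event, and move $\vo_k$ by $\gamma\sqrt n\,\vu$. Every remaining squared distance to the center drops by at least $\gamma^2n$. So the process stops after at most $P_k/\gamma^2$ steps, proving the claim. Restricting to these subsets preserves the rates and the vanishing error.

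Fix $S_0,\dots,S_p$ as in \eqref{eq:gauss}. Form $\cV$ from one edge $e$ and disjoint sets $A_1,\dots,A_p$, where $A_i$ has one new vertex for each user in $S_i$. Take all possible edges. Give the vertices independent uniform messages. For $v\in\cV_k$ let $\vy_v=\vx_v-\vo_k$, and feed the relay
\[
\vz=\sum_{v\in\cV}\vy_v+\sum_k\vo_k+\vg.
\]
For every edge $f$, this is the output when the users send $\bfm_f$ and James sends $\sum_{v\notin f}\vy_v$. By \eqref{eq:center}, with probability $1-o(1)$ this state has energy at most $n(\sum_{i\ge1}P(S_i)+O(\gamma))$. This is below $nN$ for small $\gamma$. On the direct link James sends i.i.d.\ Gaussian noise of variance $N'-\gamma$, which is also allowed with probability $1-o(1)$.

Thus the error vanishes for every edge, and \eqref{eq:hn} and \eqref{eq:fano} hold as before. Variances of independent codewords add, so the maximum-entropy bound turns \eqref{eq:fano} into
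\[
h_n(f_S|f_{S^c})\le c'(S)+O(\gamma)+o(1).
\]
Since $A_i\cup e_{S_i^c}$ is an edge,
\[
h_n(\cV)\le h_n(e)+\sum_{i=1}^ph_n(A_i|e)\le R(S_0^c)+\sum_{i=0}^pc'(S_i)+O(\gamma)+o(1).
\]
Also $R(\cV)=R([K])+\sum_{i\ge1}R(S_i)$. So \eqref{eq:hn} and $\gamma\to0$ give $C\ge\sum_{i=0}^p(R(S_i)-c'(S_i))$. This proves Theorem~\ref{thm:gauss}.

\begin{remark}\label{rem:source}
For a single two-user Gaussian AVMAC, \cite{Zha20} states that the keyed region is achievable whenever $LP_1>N$ and $LP_2>N$. This condition is not sufficient. Take $P_1=P_2=1$ and $N=5/2$. The attack above can forge one codeword for each user, which creates four edges. The counting argument at the end of Sec.~\ref{sec:converse} then rules out $L=3$ when both rates are positive.
\end{remark}

\section{Open questions and future directions}\label{sec:open}
\begin{itemize}
\item Our converse arguments apply to all positive rates, but achievability uses relay-decodability. At higher rates the relay may have to compute a function of messages that it cannot decode, and we have no matching bounds.
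\item With finite alphabets and cost constraints, the input law affects both what the relay can decode and which configurations James can afford. The optimal tradeoff is open. We also leave open the exceptional values of $N$ and the smaller list sizes excluded from Theorem~\ref{thm:gauss}.
\item Theorem~\ref{thm:three} concerns exact comparison with a given rate. It does not settle whether $C_L(R)$ can be approximated by an algorithm.
\end{itemize}

\end{document}
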